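# Defending a Planar City from Multi-Drone Attacks: An Approximation Scheme for Bounded Degree and Battery

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutzari et al. model the defense of a city against $A$ attack drones of payload $P$ as a sequential Stackelberg security game. Their guarantee of an approximate Strong Stackelberg Equilibrium (SSE) requires a $\delta$-coarsening, which imposes four conditions on the city, and its error contains the term $2\delta AP$.

We remove all four conditions, and this term, for planar cities of bounded degree. For fixed battery capacity and fixed $\varepsilon>0$, we compute in polynomial time an approximate SSE with error at most $\varepsilon AM$, where $M$ is the largest absolute payoff of a target. The payoffs and the numbers of drones are arbitrary. On general bounded-degree graphs, a guarantee with the term $2\delta AP$ needs only the first condition, provided that neighborhoods of bounded size contain all valuable targets. We also show that independently defended neighborhoods can have error $AM/50$ even under all four conditions.

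Our defender remembers its observations, may leave drones unused, and learns nothing about an attack drone before its first strike. If earlier interceptions are also announced to the defender, we obtain the planar result for fixed $A$.

## 1. Introduction

A city may face many attack drones at once, and it may have to answer them with a limited fleet of its own. Mutzari, Deb, Molinaro, Pugliese, Subrahmanian and Kraus [1] describe this as a sequential Stackelberg security game (SSG) on a graph. The defender commits to a randomized policy for $D$ drones. The attacker then chooses flight plans for $A$ drones, each with battery $B$ and payload $P$.

Their algorithm, S2D2, divides the city into neighborhoods and defends each one separately. Its guarantee [1, Theorems 1 and 2] is an SSE up to error $2\delta AP+2\epsilon'$, where $\epsilon'$ is the error of a single-neighborhood oracle. The guarantee assumes a *$\delta$-coarsening*. This means that neighborhoods are well separated, that they are numerous and nearly equal in value, that one attack drone nearly exhausts a neighborhood, and that one defense drone nearly secures it. The authors note that real cities need not satisfy these conditions.

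We show that the geometry of a city can replace these conditions.

### 1.1. Related Work

Optimal commitment in a matrix game takes one linear program per follower action [2]. In security games with several attacker resources it is NP-hard [3]. Sequential attacks were studied for two strikes in [4] and for zero-sum payoffs in [5]. Exact methods for extensive-form games [6] work with the game tree, which here is exponential in the numbers of drones. There is a polynomial algorithm for zero-sum patrolling on a line [7]. Layered graph security games [8] are zero-sum and have no observations during play.

The closest work is [1]. We take from it the model, the separation condition, and the division into local games and a meta game. We know of no later improvement of its guarantee.

Several of our tools are classical. Shifted decompositions come from Baker [9] and Hochbaum and Maass [10], and we use the decomposition of Klein, Plotkin and Rao [11]. Our alarm is a trigger strategy [12]. Using a threat in one place to enforce behavior in another is the idea behind multimarket contact [13]. We price a shared budget as in Lagrangian relaxation [14], and we round a basic solution as in multidimensional knapsack [15].

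### 1.2. Contributions

Fix the battery $B$, the maximum degree $\Delta$ and an accuracy $\varepsilon>0$.

1. We give a polynomial-time algorithm that finds an SSE up to error $\varepsilon AM$ in every planar city. It also handles graphs with a fixed excluded minor, and geometric networks of bounded density whose edges may cross. The benchmark includes defenses that coordinate across the whole city (Theorem 1 and Corollary 1).
2. On other graphs we keep only the separation condition of [1], with all valuable nodes in neighborhoods of bounded size. The attacker is then within $2\delta AP+\varepsilon AM$ of a best response, and the defender is within $\varepsilon AM$ of its SSE utility (Theorem 1).
3. We show that some coordination is needed. Strategies of the form returned by S2D2 can have error $AM/50$ on a $\delta$-coarsening (Proposition 1). For large $A$, one city-wide alarm suffices for the guarantees above.
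4. Unless $\mathsf P=\mathsf{NP}$, the running time cannot be polynomial in $1/\varepsilon$, and the term $2\delta AP$ cannot be reduced by more than a constant factor (Theorem 3).

The conventions behind these results are given in Section 3.1. In particular, an attack drone is invisible until its first strike. For the variant in which earlier interceptions are announced, we prove item 1 for fixed $A$ (Theorem 2).

### 1.3. Organization

Section 2 outlines the method. Section 3 defines the game and gives the counterexample. Section 4 presents the algorithm, and Section 5 proves its guarantees. Section 6 discusses limitations, and Section 7 concludes.

## 2. Birdseye View of the Algorithm

- **A random coarsening.** A single separated coarsening may have to omit valuable targets. The defender therefore draws one at random, so that each target is omitted with small probability.
- **A script and an alarm.** The defender recommends an attack, which we call a script. Its drones fly preselected random routes until an observation contradicts the script. After that, each neighborhood reacts only to its own observations.
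- **The meta game.** We put a price on every attack drone that the script keeps hidden until the alarm. All incentive constraints then reduce to a bounded number of inequalities, each of which is a sum over neighborhoods.
- **Few attack drones.** The alarm causes an error of order $\sqrt A$, which is acceptable only for large $A$. For small $A$, we compress the city to a game of bounded size.

## 3. Sequential SSGs

An instance consists of:

1. A graph $G=(V,E)$ with $m$ nodes and maximum degree at most $\Delta$.
2. Rewards $R^a:V\to\mathbb Z_{\ge0}$ and penalties $P^d:V\to\mathbb Z_{<0}$. We call $|P^d(v)|$ the *loss* at $v$, and $M$ denotes the largest reward or loss.
3. The numbers $A$ and $D$ of attack and defense drones, the battery $B$, and the payload $P$. We may assume $1\le P\le B$.

### 3.1. Defender and Attacker Strategies

A *point* is a pair $(v,t)\in V\times[B]$. A *walk* is a sequence of $B$ nodes in which consecutive nodes are equal or adjacent. A *plan* is a walk with at most $P$ steps marked as strikes. An *attack* $s$ assigns a plan $s_a$ to each label $a\in[A]$.

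In each step all drones move; in step 1 they are placed. Attack drones that share a node with a defense drone are intercepted. The others then carry out their strikes. Every node struck at least once contributes its reward to $u^a$ and its penalty to $u^d$. For convenience, a drone that has spent its payload hovers instead of being removed. This changes neither payoffs nor information.

We fix three conventions.

- **Reports.** From its first strike until its interception, an attack drone is *reported* after every step. A report gives the label, the position, and whether the drone struck or was intercepted. A drone intercepted before its first strike is never reported. The state description in [1] can also be read as revealing such an interception. We call that reading the *announced variant*.
- **Memory.** A pure defense strategy chooses each move as a function of all earlier reports. In [1], strategies are written as functions of the current state, and this is treated as no restriction.
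- **Fleet.** The defender deploys *at most* $D$ drones, as in the coverage vectors of [1].

The *unopposed reports* of a plan are those it produces when it is not intercepted.

### 3.2. Mixed Strategies

The defender commits to a distribution $x$ over pure strategies, and utilities are expectations.

**Definition 1.** For a profile $(x,s)$ and $\eta\ge0$, put
$$\operatorname{reg}(x,s)=\max_{s'}u^a(x,s')-u^a(x,s),\qquad \operatorname{OPT}(\eta)=\max\{u^d(x,s):\operatorname{reg}(x,s)\le\eta\}.$$
The profile is a *$\xi$-SSE* if $\operatorname{reg}(x,s)\le\xi$ and $u^d(x,s)\ge\operatorname{OPT}(\xi)-\xi$.

This is [1, Definition 2]. The defender's SSE utility is $\operatorname{OPT}(0)$.

### 3.3. Independent Neighborhoods Do Not Suffice

A *coarsening* is a family of $k$ disjoint node sets, called neighborhoods. Write $u^a_{A,D}(\hat v)$ and $u^d_{A,D}(\hat v)$ for the SSE utilities of the game restricted to a neighborhood $\hat v$. A $\delta$-coarsening [1, Definition 4] satisfies the following for all neighborhoods $\hat v,\hat v'$.

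1. If $v\in\hat v$ and $R^a(v)>\delta$, then every node within distance $B$ of $v$ lies in $\hat v$.
2. $k>4\max\{A,D\}$ and $\frac43u^a_{1,0}(\hat v)>u^a_{1,0}(\hat v')-\delta P$.
3. $u^a_{A,0}(\hat v)<u^a_{1,0}(\hat v)+\delta AP$.
4. $\frac{3}{64k}u^a_{1,0}(\hat v)>u^a_{1,1}(\hat v)$ and $\frac3{8k}|u^d_{1,0}(\hat v)|>|u^d_{1,1}(\hat v)|+\delta P$.

Call a strategy *uncoordinated* if, after the initial random draw, each drone stays in its neighborhood and reacts only to events there. S2D2 returns such strategies.

**Proposition 1.** *For every even $A$ there are instances with $B=2$, $P=1$, arbitrarily large $M$ and a $1$-coarsening, in which every $\xi$-SSE with an uncoordinated defense has $\xi\ge AM/50$.*

*Proof.* Let $A=2n$, $D=n$, $k=22n$, and let $\mu\ge5k$ be an integer. The neighborhoods are $k$ disjoint paths on three nodes. End nodes have reward $0$ and loss $1$. The centers are as follows.

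| Kind | Number | Reward | Loss |
|---|---|---|---|
| high | $n$ | $10\mu$ | $3k$ |
| low | $n$ | $8\mu$ | $3k$ |
| critical | $20n$ | $9\mu$ | $10\mu$ |

Conditions 1–3 are immediate. A defense drone on a center gives $u^a_{1,1}=u^d_{1,1}=0$, so Condition 4 holds as well.

Place the defense drones on the high centers. In step 2, move them to the right ends if all low centers were struck in step 1, and keep them in place otherwise. An attack that strikes all low centers in step 1 earns at most $8n\mu+10n\mu$. Any other attack earns at most $2n\cdot9\mu$. It is therefore a best response to strike the low centers in step 1 and the high centers, from the left, in step 2. Hence $\operatorname{OPT}(0)\ge-3kA$.

Now let $(x,s)$ be a $\xi$-SSE with $x$ uncoordinated. Call a neighborhood *rich* if it contains exactly one attack drone and yields expected reward above $8\mu$. Let $r$ be the number of rich critical neighborhoods. Each of their centers is struck with probability above $8/9$, so $8\mu r\le\xi+3kA$.

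At least $n-r$ attack drones are outside rich neighborhoods, and they earn at most $8\mu$ each on average. At least $18n$ critical neighborhoods are not rich. Send these drones to distinct centers among them, choosing those least often occupied in step 1, and strike at once. The average interception probability is at most $1/18$, so they now earn at least $8.5\mu$ each on average. Play in the rich neighborhoods is unchanged. Thus $(n-r)\mu/2\le\xi$.

Together the two inequalities give $17\xi\ge(4\mu-3k)A$. So $\xi\ge\mu A/5=AM/50$. ∎

On these instances the single-neighborhood utilities are linear in the probability that a defender is present. An exact oracle is thus available, and the bound of [1, Theorem 2] would be $2A$. That theorem therefore fails against defenses that coordinate across neighborhoods, which the model permits. (The proof of [1, Theorem 1] remarks that one of its steps is defined only for uncoordinated drones.) The example does not depend on the three conventions above.

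## 4. The Algorithm

We treat three classes of instances, each with a parameter $h$.

- **(a)** $G$ has no $K_h$ minor. Planar graphs have $h=5$.
- **(b)** The nodes are given with positions in the plane, every edge has length at most $1$, and every unit square contains at most $h$ nodes.
- **(c)** A threshold $\delta\ge0$ is given. Some coarsening satisfies Condition 1, contains every node of reward above $\delta$, and has neighborhoods of size at most $h$.

In (a) and (b), set $W=V$ and $\delta=0$. In (c), set $W=\{v:R^a(v)>\delta\}$.

We rescale so that $M=1$, and restore $M$ only in the theorems and the corollary. The algorithm receives a tolerance $\eta\ge0$ and uses an internal accuracy $0<\gamma\le1/(2P)$. The notation $O_*$ and $\Omega_*$ hides computable factors that depend only on $B,\Delta,h,\gamma$.

### 4.1. Coarsening the Graph

For $Z\subseteq V$, link two nodes of $Z$ when their distance in $G$ is at most $2B$. The resulting connected classes are the *cores* of $Z$. For a node set $C$, define its *neighborhood* and its *cone* by
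$$N(C)=\{v:\operatorname{dist}(v,C)\le B\},\qquad Q(C)=\{(v,t):\operatorname{dist}(v,C)\le B-t\}.$$
Distinct cores of $Z$ have disjoint neighborhoods, and hence disjoint cones.

**Definition 2.** A *$(\gamma,q)$-cover* is a list of *layers* $W_1,\dots,W_K\subseteq W$ with $K\le q$ such that:

1. every core $C$ of every layer has $|N(C)|\le q$;
2. every node of $W$ is missing from at most $\gamma K$ layers.

**Lemma 1.** *In each of the three classes, and for every $\gamma>0$, a $(\gamma,q)$-cover with $q=O_*(1)$ can be computed in time $O_*(1)$ times a polynomial in the input size.*

*Proof.* (c) Use the single layer $W$. Two nodes of $W$ at distance at most $2B$ have intersecting balls of radius $B$. By Condition 1, each $N(C)$ therefore lies in one neighborhood of the given coarsening.

(b) Let $K=\lceil2/\gamma\rceil$. Layer $j$ omits the nodes with a coordinate $c$ such that $\lfloor c/(2B)\rfloor\equiv j\pmod K$. Each node is omitted at most twice. No link crosses an omitted strip, so each $N(C)$ lies in a square of side $2BK$.

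(a) A *chop* of width $w$ and offset $o$ runs a breadth-first search in each component. It deletes the edges between levels $l$ and $l+1$ for all $l\equiv o\pmod w$. We use the theorem of [11]: for $K_h$-minor-free $G$, there are computable $\rho(h)$ and $c(h)$ such that after $\rho$ successive chops of width $w$, with any roots and offsets, any two nodes of one component have distance at most $cw$ in $G$.

Take $w=\lceil4B\rho/\gamma\rceil$, choose roots by a fixed rule, and make one layer for each of the $w^\rho$ sequences of offsets. The layer consists of the nodes whose ball of radius $2B$ loses no edge. An intact ball spans at most $4B+1$ consecutive levels, so at most $4B$ offsets cut it in the next chop. Each node is thus omitted from at most a $\gamma$ fraction of the layers. Each core lies in one final component, so $|N(C)|\le(\Delta+1)^{cw+B}$. ∎

Fix such a cover and put $b=q(\Delta+1)^{B-1}$. Two facts follow from the definitions.

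- **(F1)** A walk that is in a cone at step $t$ is in that cone at all earlier steps.
- **(F2)** A point of $Q(W)$ lies outside all cones of layer $j$ for at most $\gamma K$ values of $j$. A strike outside $Q(W)$ has reward at most $\delta$.

A plan *belongs* to a core $C$ if its first strike lies in $Q(C)$. Its *local plan* is then its initial segment inside $Q(C)$.

In the *reduced game* $\Gamma(Z)$, each attack drone is either absent or flies a local plan of a core of $Z$, and it vanishes when that local plan ends. Each defense drone stays in one $N(C)$. An attack in $G$ is *localized* by keeping the local plans of the drones that belong to a core.

**Lemma 2.**

1. *A strategy for $\Gamma(Z)$ can be played in $G$ by ignoring reports from outside the cones. The successful strikes of an attack inside the cones are then exactly those of its localization.*
2. *Complete each local plan to a plan by a continuation that the defender knows when the drone vanishes, for example hovering without strikes. Drones with fixed known plans may also be added. Every strategy $x$ in $G$ then has a* shadow *in $\Gamma(Z)$ that occupies the same cone points as $x$ does against the completed attack. The shadow uses no more drones than $x$ and starts at most $(\Delta+1)^{B-1}$ on any node.*

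*Proof.* By (F1), a drone that strikes or is reported in a cone belongs to its core and has been in the cone from the start. This gives the first claim.

For the second, we first thin out $x$. Put $\kappa=\Delta+1$, and let $n_t(v)$ count the drones of $x$ at $(v,t)$. Start $\min\{n_1(v),\kappa^{B-1}\}$ drones at $v$. We maintain at least $\min\{n_t(v),\kappa^{B-t}\}$ drones at $(v,t)$, and none if $n_t(v)=0$. If $x$ moves $f(v,v')$ drones from $v$ to $v'$, move $\min\{f(v,v'),\kappa^{B-t-1}\}$ drones, and send any surplus along a move that $x$ uses. This is possible because $v$ has at most $\kappa$ moves. The invariant and the occupied nodes are preserved.

The shadow simulates the thinned strategy. It copies each drone that starts in a cone $Q(C)$, up to and including its first step outside the cone, and then lets the copy hover. This exit happens at a step $t\ge2$ and at distance at most $B-t+2$ from $C$. So the copy stays in $N(C)$ and never returns to the cone. By (F1), the occupied cone points agree.

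Reports from local plans are therefore the same in both games. All other reports can be computed from the known continuations and the simulated positions. ∎

### 4.2. The Game in One Neighborhood

A *piece* $i$ is a pair consisting of a layer $j$ and a core of $W_j$. We write $i\in j$, and $N_i,Q_i$ for the neighborhood and cone of the piece.

A plan is *admissible* if it has a strike and all its strikes lie in $Q(W)$. A *script* is a set $S$ of at most $A$ admissible plans, and $S_i$ denotes those that belong to piece $i$.

Fix a node $v_0$. The *scripted attack* $s^S$ assigns the plans of $S$ to the first $|S|$ labels. Every other drone is *parked*: it strikes $v_0$ in step 1 and then hovers.

Let $L=\lceil q/\gamma\rceil$. For $\tau\in[B]$, a *$\tau$-attack* $z$ on piece $i$ consists of:

- for each $p\in S_i$ that strikes before step $\tau$, a drone named $p$, flying the local plan of some plan that agrees with $p$ through step $\tau-1$;
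- *free* drones with distinct names from $[L]$, flying local plans of $i$ with no strike before step $\tau$.

Let $|z|$ be the number of free drones. Put $F_1=A$. For $\tau\ge2$, let $F_\tau$ count the plans of $S$ with no strike before step $\tau$.

A *pure protocol* for $i$ specifies at most $b$ walks in $N_i$, called *routes*. For each $\tau$ it also specifies a *switching rule*, which moves the drones after step $\tau$ as a function of the named reports from $Q_i$. There are $O_*(1)$ pure protocols.

A *protocol* is a distribution over pure protocols. It determines:

- $d_i$, the expected number of defense drones;
- $r_i$ and $\ell_i$, the expected reward and loss in $Q_i$ when the routes are flown against $S_i$;
- $g_i^\tau(z)$, the expected reward of the $\tau$-attack $z$ when the drones switch after step $\tau$.

Fix an integer $\nu=O_*(1)$ such that no piece has more than $\gamma\nu$ pure protocols, for any script.

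**Definition 3.** A *certificate* consists of:

1. a script $S$;
2. a protocol for each piece, with probabilities that are multiples of $1/\nu$, such that $\sum_{i\in j}d_i\le D$ for every layer $j$;
3. prices $\theta_{j\tau}\in[\gamma,2q]$ that are multiples of $\gamma$.

For a certificate, put
$$U_{j\tau}=\theta_{j\tau}F_\tau+\sum_{i\in j}\max_z\bigl(g_i^\tau(z)-\theta_{j\tau}|z|\bigr),\qquad \bar r=\frac1K\sum_ir_i,\qquad\bar\ell=\frac1K\sum_i\ell_i .\tag{1}$$
Its *gap* is $\max_{j,\tau}U_{j\tau}-\bar r$, and its *loss* is $\bar\ell$.

Every maximum over $z$ in (1) is nonnegative, since some $\tau$-attack has no free drones.

### 4.3. The Meta Game: Many Attack Drones

**Finding a certificate.** Let
$$c_0=2PLq^2/\gamma^2,\qquad \eta'=\eta+\delta AP+6\gamma AP+c_0 .$$
Pieces of different layers overlap, but they must agree on one script. To arrange this, compute a second cover, with accuracy $\gamma/q^2$. A layer $W'$ of the second cover groups the pieces into *blocks*. Pieces whose cores lie in the same core of $W'$ form one block, and each remaining piece is a block by itself.

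An *option* for a block consists of a set of admissible plans that belong only to pieces of this block, together with a protocol on the grid $1/\nu$ for each of its pieces. A block has $O_*(1)$ options. By (F2), every admissible plan belongs to some piece, so it is available to at most one block.

For each $W'$ and each price vector, consider the problem
$$\min\ \bar\ell\quad\text{subject to}\quad |S|\le A,\qquad\sum_{i\in j}d_i\le D\ \ (\forall j),\qquad U_{j\tau}-\bar r\le\eta'\ \ (\forall j,\tau).\tag{2}$$
Up to a constant, each expression in (2) is a sum over blocks of a term that depends only on the option of that block.

Solve the linear relaxation in which every block chooses a distribution over its options, and take an optimal basic solution. Give each fractional block the option with no plans and no drones. Among all feasible relaxations, keep the result from the one with the smallest optimum.

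**Playing a certificate.** The *alarm strategy* of a certificate runs as follows.

1. Draw a layer $j$ uniformly. A piece $i\in j$ is *guarded* if $d_i>0$ and $v_0\notin N_i$. Other pieces receive no drones.
2. Treat the guarded pieces independently. With probability $1-2\gamma$, a piece samples its protocol. With probability $\gamma/\nu$, it runs an *audit*, in which one drone flies a uniformly random walk in $N_i$. Otherwise it is empty.
3. While more than $D$ drones are requested, *cancel* a nonempty piece by emptying it.
4. Fly the routes. Let $T$ be the first step whose reports differ from those that $s^S$ would produce against the actual positions of the defense drones. If there is no such step, let $T=B$.
5. After step $T$, each protocol applies its switching rule for $T$. A drone first reported before $T$ is named by its scripted plan. Every other drone receives a uniformly random unused name from the piece's set $[L]$ when it is first reported. If the reports in a piece fit no $T$-attack, its drones hover.

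We will use the following form of the principle of deferred decisions.

- **(F3)** Suppose there are enough names for all drones. Giving each drone a random unused name at its first report yields the same distribution of plays as fixing a uniformly random injection in advance, independently of the defender's other coins.

Indeed, in both processes the next name is uniform among those not yet seen, given the play so far.

### 4.4. The Meta Game: Few Attack Drones

In this subsection, "bounded" allows a dependence on $A$. Round all rewards and losses down to multiples of $\gamma$.

For an attack $s$ and a layer $j$, let $Z$ be the union of $W_j$ and the nodes visited by $s$. The cores of $Z$ that meet $s$ are *special*. They have bounded total size, because each core of $W_j$ that they absorb comes within distance $2B$ of $s$. All other cores of $Z$ are cores of $W_j$. Two of these have the same *type* if their neighborhoods are isomorphic by a map that preserves the core and the rounded payoffs. Fix such maps.

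Let $\Lambda=\lceil(2Ab/\gamma)^2\rceil$. Call a type $c$ *large* if it has $n_c\ge\Lambda^2$ members. The *kernel* $\mathcal K(s,j)$ is obtained from $\Gamma(Z)$ by keeping only $\Lambda$ copies of each large type. A defense drone costs $w_c=\lfloor n_c/\Lambda\rfloor$ in such a copy and $1$ elsewhere. The total cost is at most $D$, and at most $(\Delta+1)^{B-1}$ drones start on a node. The kernel has bounded size.

In each kernel, one linear program minimizes the loss against $s$ subject to $s$ having regret at most $\eta+2\gamma AP$. Choose an attack $s$ for which all $K$ programs are feasible and the average optimum is smallest.

To play, draw $j$ uniformly. Split each large type at random into $\Lambda$ groups of size $w_c$, and leave the remainder undefended. All neighborhoods in a group imitate one copy in the kernel, and their reports are passed to that copy. If the reports fit no kernel attack, all drones hover.

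## 5. Theoretical Analysis: SSE Approximation

Let $(x^*,s^*)$ attain $\operatorname{OPT}(\eta)$, and put $U^*=\max_su^a(x^*,s)$.

From each plan of $s^*$, delete the strikes outside $Q(W)$. Let $S^*$ be the set of admissible plans that result. By (F1), a plan that keeps any strike keeps its first one.

The first step is to turn $x^*$, which may use all observations in the city, into a certificate.

**Lemma 3.** *If $S\subseteq S^*$ and $|S^*\setminus S|\le\gamma A$, then some certificate with script $S$ has gap at most $\eta'$ and loss at most $-\operatorname{OPT}(\eta)+\gamma AP$.*

*Proof.* For each $p\in S$, fix a label $a(p)$ whose plan in $s^*$ gave rise to $p$.

*Routes.* Play $x^*$ against $s^*$. Let $\omega_i$ be the random routes in $N_i$ produced by the copying procedure of Lemma 2. A strike of $p\in S_i$ in $Q_i$ succeeds against $\omega_i$ exactly when it succeeds in the original play. With (F2), this gives
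$$\bar\ell\le-\operatorname{OPT}(\eta),\qquad \bar r\ge u^a(x^*,s^*)-\delta AP-2\gamma AP.\tag{3}$$
One term $\gamma AP$ accounts for strikes in $Q(W)$ that the layer misses. The other accounts for $S^*\setminus S$.

*Switching rules.* Fix $j$ and $\tau$, and write $F=F_\tau$. Let $\mathcal Y_i$ be the polytope of mixed strategies in piece $i$ whose positions through step $\tau$ are drawn in advance, with the distribution they have under $\omega_i$. Let $\Sigma$ be the polytope of families $\sigma=(\sigma_i)_{i\in j}$ of distributions over $\tau$-attacks with $\sum_i\mathbb E_{\sigma_i}|z_i|\le F$. Write $g(y_i,\sigma_i)$ for the expected reward. We claim that every $\sigma\in\Sigma$ satisfies
$$\sum_{i\in j}\min_{y_i\in\mathcal Y_i}g(y_i,\sigma_i)\le U^*+\gamma A+c_0.\tag{4}$$

Let $\alpha=\gamma A/q$. Move probability from attacks with free drones to attacks without them, until $\sum_i\mathbb E|z_i|\le\max\{F-\alpha,0\}$. The total mass moved is at most $\alpha$. Rewards in a piece lie in $[0,q]$, so the left side of (4) changes by at most $\gamma A$.

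Now draw the $z_i$ independently, and let $X=\sum_i|z_i|$. Then $\operatorname{Var}X\le L\,\mathbb EX\le LA$. Either $X=0$ surely or $\mathbb EX\le F-\alpha$. In both cases,
$$\Pr[X>F]\le LA/\alpha^2,\qquad \mathbb E(X-F)^+\le LA/\alpha.\tag{5}$$

We run the shadow of $x^*$ against $(z_i)$. For $\tau=1$, call every label *free*. For $\tau\ge2$, the free labels are the $a(p)$ for which $p\in S$ has no strike before $\tau$. There are $F$ free labels. The completed attack is defined as follows.

- The drone named $p$ has label $a(p)$. If $p$ has left its cone by step $\tau-1$, this drone continues as in $s^*$. Otherwise it hovers after its local plan ends.
- A free drone receives a random unused free label at its first report, and it hovers after its local plan ends. If no label is left, its reports are withheld from $x^*$. Unused free labels never strike.
- Every other label is simulated as flying its plan in $s^*$.

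Through step $\tau-1$, the strategy $x^*$ receives exactly the reports it would receive against $s^*$. Its positions through step $\tau$ are therefore unchanged.

From the viewpoint of piece $i$, the attacks on the other pieces, the coins of $x^*$ and the random labels are private randomness, independent of $z_i$. The shadow thus plays a member of $\mathcal Y_i$ in piece $i$. If $R$ denotes the total reward of the $z_i$, then $\mathbb ER\ge\sum_i\min_{y_i}g(y_i,\sigma_i)$.

Condition on $(z_i)$. If $X\le F$, then by (F3) the completed attack is a legal attack independent of the coins of $x^*$. In that case the conditional expectation of $R$ is at most $U^*$. In every case $R\le P(A-F+X)$. By (5),
$$\mathbb ER\le U^*+PA\Pr[X>F]+P\,\mathbb E(X-F)^+\le U^*+c_0 .$$
This proves (4).

By the minimax theorem, there are $y_i\in\mathcal Y_i$ with $\max_{\sigma\in\Sigma}\sum_ig(y_i,\sigma_i)\le U^*+\gamma A+c_0$. Linear programming duality then gives $\theta\ge0$ with
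$$\theta F+\sum_{i\in j}\max_z\bigl(g(y_i,z)-\theta|z|\bigr)\le U^*+\gamma A+c_0.\tag{6}$$
For $\theta\ge q$, each maximum is attained with $|z|=0$. So we may take $\theta\le q$.

To form one protocol for $i$, draw $\omega_i$. Then, for each $\tau$, draw a switching rule from the corresponding $y_i$, conditioned on the first $\tau$ steps of $\omega_i$. The shadow uses at most $D$ drones, so $\sum_{i\in j}d_i\le D$.

*Rounding.* Round all probabilities down to multiples of $1/\nu$. Give the remaining mass, which is at most $\gamma$, to the protocol with no drones. No $d_i$ increases, and $\bar r$ and $\bar\ell$ change by at most $\gamma AP$. Each $g_i^\tau(z)$ increases by at most $\gamma P$ per drone of $z$.

Replace $\theta$ by the least multiple of $\gamma$ that is at least $\theta+\gamma P$. The new price lies in $[\gamma,2q]$, and it absorbs the increase due to free drones. The left side of (6) grows by at most $2\gamma PF+\gamma P(A-F)\le2\gamma AP$. Combining this with (3) and $U^*\le u^a(x^*,s^*)+\eta$ proves the lemma. ∎

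**Lemma 4.** *The procedure of Section 4.3 returns a certificate with gap at most $\eta'+O_*(1)$ and loss at most $-\operatorname{OPT}(\eta)+\gamma AP+O_*(1)$. It runs in time $O_*(1)$ times a polynomial.*

*Proof.* Let $p\in S^*$. The cores of the pieces to which $p$ belongs contain at most $q^2$ nodes in total. A random layer $W'$ of the second cover contains all of these nodes with probability at least $1-\gamma$. Each of these cores comes within distance $B-1$ of the first strike of $p$. In that event they therefore lie in one core of $W'$, and $p$ is available to a block.

For some $W'$, then, all but at most $\gamma A$ plans of $S^*$ are available. Lemma 3 gives prices for which (2) is feasible with value at most $-\operatorname{OPT}(\eta)+\gamma AP$.

Apart from one normalization per block, the relaxation has $1+K+KB$ constraints. A basic solution thus has at most $1+K+KB$ fractional blocks. Emptying them preserves $|S|\le A$ and the drone budgets. It changes the other expressions by $O_*(1)$. Finally, there are $O_*(1)$ programs, each with $O_*(m)$ variables. ∎

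Next we show that the inequalities in a certificate control every deviation, including deviations that try to delay the alarm.

**Lemma 5.** *The alarm strategy $x$ of a certificate satisfies*
$$\operatorname{reg}(x,s^S)\le\text{gap}+\delta AP+5\gamma AP+O_*(\sqrt A),\qquad -u^d(x,s^S)\le\bar\ell+3\gamma AP+O_*(1).$$

*Proof.* *Cancellations.* Fix the layer $j$. Let $X$ be the number of requested drones and $H$ the number of cancelled pieces. If $D=0$, then $H=0$. Otherwise, a guarded piece has $d_i\ge1/\nu$, so it requests at most $(1-\gamma)d_i$ drones in expectation. Hence $\mathbb EX\le(1-\gamma)D$ and $\operatorname{Var}X\le bD$. It follows that
$$\mathbb EH\le\mathbb E(X-D)^+\le\frac{\operatorname{Var}X}{\gamma D}\le\frac b\gamma.\tag{7}$$

*The scripted attack.* Against $s^S$ no discrepancy occurs, so the routes are flown to the end. A guarded piece samples its protocol with probability $1-2\gamma$. The cancelled pieces and the piece containing $v_0$ change each payoff by at most $q(H+1)$. Parking costs at most $1$. By (F2), the plans of $S$ have at most $\gamma AP$ strikes outside the cones, on average over $j$. This gives the stated bound on the loss, and also
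$$u^a(x,s^S)\ge\bar r-2\gamma AP-O_*(1).\tag{8}$$

*Witnesses.* Fix any attack $s$ and a layer $j$. A *$\tau$-witness* is one of the following.

- **(W1)** A label $a$ such that $s^S_a$ strikes before $\tau$, and the unopposed reports of $s_a$ and $s^S_a$ differ before $\tau$.
- **(W2)** A piece $i\in j$ such that, for some $a$, the plan $s_a$ belongs to $i$ and strikes before $\tau$, while $s^S_a$ does not strike before $\tau$.
- **(W3)** A label $a$, not of kind (W1), such that $s^S_a$ strikes before $\tau$ and belongs to a guarded piece, and the walks of $s_a$ and $s^S_a$ differ before their common first strike.

There are no $1$-witnesses. Let $\tau_0\in[B]$ be maximal such that, for every $\tau\le\tau_0$, there are at most $\sqrt A$ $\tau$-witnesses.

*Many witnesses raise the alarm.* We claim that
$$\Pr[T>\tau_0]=O_*(1/\sqrt A).\tag{9}$$
This is trivial if $\tau_0=B$. Otherwise let $\tau=\tau_0+1$. To each $\tau$-witness we attach an event concerning the draws in step 2 of the strategy. In the absence of cancellations, the event forces a discrepancy before step $\tau$.

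For (W1), the event is that all guarded pieces whose neighborhoods meet the walk of $s^S_a$ are empty. Its probability is at least $\gamma^B$. The predicted reports of $a$ are then the unopposed reports of $s^S_a$. The actual reports differ from these whether or not $s_a$ is intercepted.

For (W2), the event is that $i$ is empty. Its probability is at least $\gamma$. By (F1), the drone reaches its first strike and is reported too early.

For (W3), let $i$ be the piece. Both walks lie in $Q_i$ until their common first strike. Choose an earlier step at which they differ, and let $u$ be the position of $s^S_a$ at that step. Since the walks later meet, $u$ has a neighbor $u'$, and $u'\in N_i$. Consider the walk that is at $u'$ whenever $s_a$ is at $u$, and at $u$ otherwise. It never meets $s_a$, but it meets $s^S_a$ before the first strike. The event is that piece $i$ runs an audit along this walk. Its probability is at least $\gamma/(\nu q^B)$. Drone $a$ is then reported although no report is predicted.

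Each event involves at most $B$ guarded pieces. Each guarded piece is involved in $O_*(1)$ events, because the plans of $S$ are distinct and parked drones meet no guarded neighborhood. We can therefore select $\Omega_*(\sqrt A)$ events that involve disjoint sets of guarded pieces. These events are independent.

Let $J$ count the selected events that occur. Then $\mathbb EJ=\Omega_*(\sqrt A)$ and $\operatorname{Var}J\le\mathbb EJ$. A cancellation spoils at most one selected event, so $J>H$ implies $T\le\tau_0$. By the inequalities of Chebyshev and Markov,
$$\Pr[J\le H]\le\Pr[J\le\tfrac12\mathbb EJ]+\Pr[H\ge\tfrac12\mathbb EJ]\le\frac{4+2\,\mathbb EH}{\mathbb EJ}.$$
With (7), this proves (9).

*Few witnesses keep the reward low.* Let $Y_{i\tau}$ be the reward that $s$ would collect in $Q_i$ if $i$ were not cancelled and the switch took place after step $\tau$. Put $Y_\tau=\sum_{i\in j}Y_{i\tau}$. By Lemma 2, $Y_{i\tau}$ depends only on the coins of piece $i$. It lies in $[0,q]$, and it is identically zero for all but at most $A$ pieces. Hence
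$$\mathbb E|Y_\tau-\mathbb EY_\tau|\le q\sqrt A.\tag{10}$$

Fix $\tau\le\tau_0$ and write $\theta=\theta_{j\tau}$. Call a piece *bad* if its neighborhood contains $v_0$, if it is a witness, or if $s_a$ or $s^S_a$ belongs to it for a witness label $a$. At most $2\sqrt A+1$ pieces are bad.

Let $i$ be any other piece. The drones of $s$ that belong to $i$ and strike before $\tau$ are exactly those scripted to do so. If $i$ is guarded, they agree with their scripted plans through step $\tau-1$. If $i$ is unguarded, they may differ before their first strikes. But then $d_i=0$, so we may replace those initial segments by the scripted ones without changing the reward.

Let $n_i$ drones of $s$ belong to $i$, and let $k_i$ of them have no strike before $\tau$. If $k_i\le L$, then by (F3) the protocol faces a mixture of $\tau$-attacks with $|z|=k_i$. If $k_i>L$, then $Y_{i\tau}\le q\le\theta k_i$. In both cases,
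$$\mathbb EY_{i\tau}\le\theta k_i+\max_z\bigl(g_i^\tau(z)-\theta|z|\bigr)+2\gamma Pn_i .$$
A drone counted by some $k_i$ either has a scripted plan with no strike before $\tau$, or is a witness of kind (W1). Thus $\sum_ik_i\le F_\tau+\sqrt A$. Summing over all pieces gives
$$\mathbb EY_\tau\le U_{j\tau}+2\gamma AP+O_*(\sqrt A).\tag{11}$$

*Conclusion.* The actual reward in the cones is at most $Y_T+qH$, and also at most $AP$. Its expectation is therefore at most
$$\max_{\tau\le\tau_0}\mathbb EY_\tau+\sum_{\tau=1}^B\mathbb E|Y_\tau-\mathbb EY_\tau|+q\,\mathbb EH+AP\Pr[T>\tau_0].$$
This bound needs no independence between $T$ and the pieces. By (F2), strikes outside the cones add at most $\delta AP+\gamma AP$ on average over $j$. Using (7) and (9)–(11), we get
$$u^a(x,s)\le\max_{j,\tau}U_{j\tau}+\delta AP+3\gamma AP+O_*(\sqrt A).$$
Subtracting (8) completes the proof. ∎

It remains to treat small $A$.

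**Lemma 6.** *The procedure of Section 4.4 returns a profile $(x,s)$ with*
$$\operatorname{reg}(x,s)\le\eta+\delta AP+5\gamma AP,\qquad u^d(x,s)\ge\operatorname{OPT}(\eta)-\gamma AP.$$
*It can be run in time $f(A,B,\Delta,h,\gamma)$ times a polynomial, for a computable $f$.*

*Proof.* *From the city to the kernel.* Use the rounded payoffs, under which $(x^*,s^*)$ has regret at most $\eta+\gamma AP$. Form $Z$ from $s^*$ and any layer $j$. The walks of $s^*$ lie entirely in the cones. The shadow of $x^*$ in $\Gamma(Z)$, with hovering completions, thus has the same payoffs against $s^*$ and no larger regret.

Draw a pure strategy of the shadow, and let it place $D_c$ drones in the neighborhoods of a large type $c$. Independently, choose a uniformly random ordered sample of $\Lambda$ of these neighborhoods to serve as the kernel copies. Drones in the others are only simulated. The number of drones in the sample has mean $\Lambda D_c/n_c$ and variance at most $\Lambda b^2$.

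While this number exceeds its mean, empty a uniformly random nonempty copy. The resulting cost is at most $D_c$. The expected number of emptied copies is at most $b\sqrt\Lambda+1$. By symmetry, each copy is emptied with probability at most $2b/\sqrt\Lambda\le\gamma/A$.

A kernel attack therefore meets an emptied copy with probability at most $\gamma$, and otherwise its play is as in $\Gamma(Z)$. The attack $s^*$ meets only special cores and is unaffected. Hence the program for $\mathcal K(s^*,j)$ is feasible, with loss at most $-\operatorname{OPT}(\eta)$.

*From the kernel to the city.* Let $s$ be the chosen attack. Its payoffs are reproduced exactly, since it meets only special cores.

For any other attack, consider the at most $A$ neighborhoods used by its localization. Two of them share a group with probability at most $1/\Lambda$. Each lies in a remainder with probability at most $1/\Lambda$. So, except with probability $A^2/\Lambda\le\gamma$, the play is that of a kernel attack.

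The regret thus exceeds $\eta+2\gamma AP$ by at most $\gamma AP$ for the grouping, $\delta AP+\gamma AP$ for strikes outside the cones, and $\gamma AP$ for undoing the rounding. Undoing the rounding adds at most $\gamma AP$ to the loss.

*Running time.* Color each node by its rounded payoffs and by the layers that contain it. The number of cores of each type in each layer does not depend on $s$. Given these numbers, the $K$ programs for $s$ are determined by the isomorphism type of the colored subgraph within distance $2B(q+2)$ of $s$, with the plans of $s$ marked.

There are boundedly many such types. Once the strike steps are fixed, each is defined by a first-order formula with $AB$ free variables. Seese's theorem [16] decides a first-order sentence $\varphi$ on a colored graph of degree at most $\Delta$ in time $f(\Delta,|\varphi|)\,m$. Fixing the variables one at a time, we find one attack of each type that occurs. Only these attacks need to be tried. ∎

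We can now state the main result. Here "polynomial" means polynomial in $A$, $D$ and the input length, with an absolute exponent. Mixed strategies are returned as efficient sampling procedures.

**Theorem 1.** *Consider the game of Section 3.1 on an instance of class (a), (b) or (c), where $\delta=0$ in (a) and (b). For rational $\eta\ge0$ and $\varepsilon\in(0,1]$, one can compute a profile $(x,s)$ with*
$$\operatorname{reg}(x,s)\le\eta+2\delta AP+\varepsilon AM,\qquad u^d(x,s)\ge\operatorname{OPT}(\eta)-\varepsilon AM$$
*in time $f(B,\Delta,h,\varepsilon)$ times a polynomial, for a computable $f$. If $A$ is at least a computable threshold $A_0(B,\Delta,h,\varepsilon)$, then $x$ is an alarm strategy.*

*Proof.* Rescale to $M=1$ and take $\gamma=\varepsilon/(22P)$. By Lemmas 4 and 5, the alarm strategy has regret at most
$$\eta+2\delta AP+11\gamma AP+O_*(\sqrt A),$$
and loss at most $-\operatorname{OPT}(\eta)+4\gamma AP+O_*(1)$. Choose $A_0$ so that both $O_*$ terms are at most $\varepsilon A/2$ for $A\ge A_0$. For $A<A_0$, apply Lemma 6. ∎

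In class (c) with $\eta=0$, the attacker's error has the same term $2\delta AP$ as in [1], but Conditions 2–4 are gone. The defender is compared with its exact SSE utility, which is also the comparison made in the proof of [1, Theorem 1]. Its error has no term in $\delta$.

**Theorem 2.** *In classes (a) and (b), the two inequalities of Theorem 1 can also be achieved in the announced variant, in time $f(A,B,\Delta,h,\varepsilon)$ times a polynomial.*

*Proof.* Use Section 4.4 with one change. An attack in $\Gamma(Z)$ now consists of $A$ full plans, with or without strikes, whose walks lie in $Z$. Each such walk lies in a single core and never leaves its cone. The shadow therefore reproduces all interceptions, and hence all announcements. The sampling and grouping arguments of Lemma 6 apply unchanged.

Since $W=V$, a fixed attack in $G$ leaves $Z$ for at most a $\gamma AB$ fraction of the layers. On those layers we bound its reward by $AP$. The regret is then at most $\eta+4\gamma AP+\gamma A^2BP$, and the bound on the loss is unchanged. Take $\gamma=\varepsilon/(5ABP)$. ∎

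Definition 1 uses the same tolerance for the output and for the benchmark. This can also be achieved.

**Corollary 1.** *In classes (a) and (b), one can compute a number $\xi\le\varepsilon AM$ and a $\xi$-SSE in time $f(B,\Delta,h,\varepsilon)$ times a polynomial. In the announced variant the same holds with $f$ also depending on $A$.*

*Proof.* Measure utilities in units of $AM$. Let $n=\lceil1+2P/\varepsilon\rceil$ and $\zeta=\varepsilon/(2n)$, and put $\eta_t=\varepsilon/2+t\zeta$ for $0\le t\le n$. Apply Theorem 1 or 2 with tolerance $\eta_t$ and accuracy $\zeta$.

Let $v_t\in[-P,0]$ be the negative of the loss computed for this run, namely $\bar\ell$ or the average kernel optimum. The proofs above give $v_t\ge\operatorname{OPT}(\eta_t)-\zeta$. They also show that the defender's actual utility is at least $v_t-\zeta$. Replacing $n$ by $2n$ from the outset, we may assume $2\zeta+P/n\le\varepsilon/2$.

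Some $t<n$ has $v_{t+1}-v_t\le P/n$. The profile of run $t$ has regret at most $\eta_{t+1}$. Its defender utility is at least
$$v_t-\zeta\ge\operatorname{OPT}(\eta_{t+1})-2\zeta-P/n\ge\operatorname{OPT}(\eta_{t+1})-\varepsilon/2 .$$
It is therefore an $\eta_{t+1}$-SSE, and $\eta_{t+1}\le\varepsilon$. ∎

Finally, we show two limits to further improvement.

**Theorem 3.** *Assume $\mathsf P\ne\mathsf{NP}$. The following hold for bounded degree, $B=P=3$, $D=0$, and all rewards and losses equal to $1$.*

1. *On planar graphs, no algorithm finds a profile of regret at most $\varepsilon A$ in time polynomial in the input and $1/\varepsilon$.*
2. *For some $c>0$, no polynomial-time algorithm finds a profile of regret at most $cA$ on all graphs.*

*Proof.* An attack earns the number of nodes covered by its strikes. Partitioning a graph into three-node paths is NP-hard on grid graphs of maximum degree $3$ [17]. With $A=m/3$ and $\varepsilon=1/(2A)$, regret at most $\varepsilon A$ forces an optimal attack, which decides this problem.

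Maximum packing of three-node paths is APX-hard on bounded-degree graphs [18, 19]. Try every $A\le m/3$. When $A$ is the optimal packing size, an attack of regret at most $cA$ covers at least $3A-cA$ nodes. Scan its drones in order. At most $cA$ of them fail to add three new nodes, and the others form a packing of size at least $(1-c)A$. ∎

The instances in item 2 lie in class (c) with $\delta=1$. Thus some structural hypothesis is needed in Corollary 1, and the coefficient of $\delta AP$ in Theorem 1 cannot be made arbitrarily small.

## 6. Discussion

**Coarsening.** The conditions in [1] are meant to make both players place at most one drone in each neighborhood. We let both players concentrate their drones. Prices bound the benefit of doing so, and the random layer prevents the attacker from aiming at the boundaries.

**Observations.** Lemma 3 uses the fact that a hidden drone can be relocated without changing any early report. In the announced variant, a chance interception could reveal the relocation. Our strategies remain playable in that variant and keep their regret bounds, but the benchmark may be higher. We leave that variant open for unbounded $A$, and for class (c).

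**Scalability.** The exponent of the running time is absolute, but the factor $f$ is multiply exponential in its parameters. Our results concern approximability, and we make no claim that the algorithm competes with S2D2 in practice. The error is additive, and the battery is a parameter rather than part of the input.

## 7. Conclusions

For bounded degree and battery, the sequential multi-drone game admits an additive approximation scheme on every planar city, with no assumption on the payoffs. The numbers of drones are arbitrary when attack drones are invisible until their first strike. On other graphs, the separation condition of [1], with neighborhoods of bounded size, replaces all four conditions of a $\delta$-coarsening. Independent neighborhoods cannot give these guarantees. For large attacks, one shared alarm is enough.
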